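\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\x}{\mathcal{X}}
\newcommand{\y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ls}{\mathrm{LS}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Multicalibration Beyond Elicitability:\\
Convex Level Sets Give Optimal Rates in Every Dimension}
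\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noarov and Roth showed that a continuous, nondegenerate \emph{scalar} property is sensible for calibration exactly when it is elicitable, or equivalently has convex level sets. We extend the characterization to properties $\Gamma$ with values in $\R^k$, and we make it quantitative.

In every dimension, sensibility, convexity of level sets and identifiability remain equivalent for distributions with densities bounded above and away from zero. Elicitability is no longer necessary.

On finite label spaces, the criterion also determines the rate. \emph{Every} Lipschitz nondegenerate property with convex level sets can be multicalibrated to squared error $\widetilde O(T^{-2/(k+2)})$, from $T$ samples or over $T$ adversarial rounds. For \emph{every} such property, the batch rate is optimal up to logarithmic factors. Error is measured in $\Gamma$ itself, and nothing is assumed about an identification function. The main step is geometric: the whole simplex lies within distance $\eps$ of only $\widetilde O(\eps^{-k})$ level sets of $\Gamma$.
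\end{abstract}

\section{Introduction}

Let $D$ be a distribution over features $x\in\x$ and labels $y\in\y$. A \emph{distributional property} $\Gamma$ assigns a statistic $\Gamma(P)\in\R^k$ to each label distribution $P$. A predictor $f$ is \emph{calibrated} for $\Gamma$ if the labels of the examples that receive a prediction $\gamma$ really have statistic $\gamma$. \emph{Multicalibration}, due to \citet{hkrr} in the case of means, asks for this within every group $G$ of a collection $\g\subseteq 2^\x$:
\[
\Gamma\big(\text{law of } y \text{ given } f(x)=\gamma,\ x\in G\big)=\gamma .
\]

For some properties, such as the variance, even the true predictor is not calibrated \citep{jung}. \citet{nr} call a property \emph{sensible for calibration} if this never happens. Their main theorem concerns continuous, strictly locally non-constant properties with $k=1$. It says that four conditions coincide: sensibility, convexity of level sets, identifiability and elicitability.

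Optimal rates have since been found for several classes of properties. Root mean squared error $\eps$ takes $\widetilde\Theta(\eps^{-3})$ samples for regular scalar elicitable properties \citep{hlss,clnr}. For absolute error, the exponent is $k+2$ for $k$-dimensional means \citep{clnr}. The same exponent holds for regular \emph{multilevel} properties, in which each coordinate is identifiable once the earlier ones are fixed \citep{lu}. Each of these results starts from a given identification function, imposes quantitative conditions on it, and measures error through it. The characterization does not supply those conditions.

\paragraph{Our motivation} Three questions remain.
\begin{enumerate}
\item Which vector-valued properties can be multicalibrated? Must they be elicitable, or at least multilevel?
\item Does the qualitative criterion already give the exponent $k+2$, or are some sensible properties harder than means?
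\item Are any sensible properties easier than means?
\end{enumerate}

\subsection{Our results}

We work with \emph{nondegenerate} properties, the $k$-dimensional counterpart of strictly locally non-constant ones (Definition~\ref{def:nondeg}). Our main result, Theorem~\ref{thm:main}, combines the following.

\begin{enumerate}
\item \textbf{The criterion in every dimension.} For continuous properties of densities that are bounded above and away from zero, sensibility, convexity of level sets and identifiability are equivalent for every $k$. See Section~\ref{sec:sensible}.

\item \textbf{The criterion gives the rate, in batch and online.} Suppose that there are $d$ labels, and that $\Gamma$ is $L$-Lipschitz with convex level sets. One algorithm achieves squared error $\widetilde O(L^2d^8\,T^{-2/(k+2)})$ in both settings. See Sections~\ref{sec:cover} and~\ref{sec:alg}. Without convex level sets, no learner has an error that tends to zero and still does so after its predictions are rounded.

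\item \textbf{The rate is optimal for each property.} For every such $\Gamma$, any batch learner has expected error $\widetilde\Omega(T^{-2/(k+2)})$ on some instance with at most $T^2$ groups. So the sample complexity of root mean squared error $\eps$ is always $\widetilde\Theta(\eps^{-(k+2)})$.

\item \textbf{Applications.} We give a smooth property with $k=2$ that our theorem covers, although it is neither elicitable nor multilevel in any coordinates. We also obtain polynomial rates for real-valued labels. See Section~\ref{sec:apps}.
\end{enumerate}

The difficulty in the upper bound is the choice of a finite set of predictions. A grid on the range of $\Gamma$ works if nearby values have nearby level sets, but Lipschitz continuity of $\Gamma$ gives only the opposite implication. A grid on the simplex always works, but gives the exponent $d+1$ in place of $k+2$. We instead draw distributions at random and use their property values. We prove that the level sets through $\widetilde O(\eps^{-k})$ random distributions pass within $\eps$ of every point.

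Our sharp rates require a finite label space, and our lower bound is for the batch setting. Our predictors are randomized, and the running time is exponential in $d$.

\subsection{Additional related work}

\paragraph{Multicalibration} The closest rate results are those of \citet{lu}. Their upper bound assumes a grid of $O(\eps^{-k})$ predictions on which every distribution has a residual of size $O(\eps)$. We derive an analogue of this assumption from convexity of level sets. Within their class they allow general label spaces, need fewer groups for the lower bound, and give efficient implementations. Our lower bound follows the plan of \citet{clnr} and \citet{lu}, which is to show that multicalibration forces accurate prediction. They use sign conditions on residuals for that step, and we give an argument that needs none.

Once the predictions are chosen, our algorithm uses known ideas. These are defensive forecasting \citep{vts}, a minimax step in each round \citep{lee}, error bounds that scale with the size of each cell \citep{hlss}, and online-to-batch averaging \citep{gupta,clnr}. For scalar means, \citet{clnronline} prove online lower bounds and \citet{nrdet} obtain optimal deterministic predictors. \citet{hsw} avoid Lipschitz identification functions for marginal calibration of scalar properties, with error measured by swap regret. \citet{derr} and \citet{resin} compare notions of calibration for general properties.

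\paragraph{Property elicitation} Elicitable properties have convex level sets \citep{osband}. The scalar converse, and the link to identifiability, are due to \citet{lambert} and \citet{steinwart}. \citet{fk} showed that the converse fails for vector-valued properties. Our example is a further instance of their phenomenon, built from the classical fibration of $\R^3$ by skew lines.

\paragraph{Geometry} We use the principle that volume varies polynomially along a straight-line motion, familiar from \citet{milnor}. Here the motion need not be differentiable, which calls for a different proof. Conditional measures on other partitions into convex sets are studied by \citet{ciosmak}.

\section{Preliminaries}

\subsection{Distributional properties}

Fix a finite reference measure on $\y$, and identify distributions with their densities. We write $\|\cdot\|$ for the $L^1$ norm and $|\cdot|$ for the Euclidean norm on $\R^k$. Let $\p_0$ be the set of bounded densities, and $\p_{>0}$ the set of those that are also bounded away from zero. If $|\y|=d<\infty$ we use counting measure. Then $\p_0$ is the simplex $\Delta$, and $\p_{>0}$ is its relative interior $\Delta^\circ$.

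A \emph{property} is a map $\Gamma:\p\to\R^k$, where $\p\in\{\p_0,\p_{>0}\}$. Its \emph{level sets} are $\ls(\gamma)=\{P\in\p:\Gamma(P)=\gamma\}$. We write \emph{CxLS} for the condition that all of them are convex.

\begin{definition}[Nondegenerate Property]\label{def:nondeg}
$\Gamma$ is \emph{nondegenerate} if each $P\in\p_{>0}$ admits a finite-dimensional space $H$ of bounded functions with integral zero, such that $\Gamma$ maps every neighborhood of $P$ in $(P+H)\cap\p$ onto a neighborhood of $\Gamma(P)$.
\end{definition}

Informally, no coordinate of $\Gamma$ is locally redundant. For finite $\y$, the definition says that $\Gamma$ is an open map on $\Delta^\circ$. For continuous scalar $\Gamma$, that is exactly the strictly locally non-constant condition used by \citet{nr}. For infinite $\y$ our condition is formally stronger, because $H$ must be finite-dimensional.

\subsection{Property elicitation and identification}

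\begin{definition}[Elicitable and Identifiable Properties]
$\Gamma$ is \emph{elicitable} if there is a score $S$ such that, for all $P\in\p$, the value $\Gamma(P)$ uniquely minimizes $\gamma\mapsto\E_{y\sim P}S(\gamma,y)$ over the range of $\Gamma$. It is \emph{identifiable} if each $\gamma$ in its range has a bounded measurable function $V(\gamma,\cdot):\y\to\R^k$ with
\begin{equation}\label{eq:id}
\E_{y\sim P}V(\gamma,y)=0\iff\Gamma(P)=\gamma\qquad\text{for all }P\in\p .
\end{equation}
\end{definition}

\subsection{Calibration and multicalibration for property predictors}

Write $Y_x$ for the label distribution given $x$. We consider datasets for which $x\mapsto Y_x$ is a Bochner measurable map into $\p$.

\begin{definition}[Sensibility for Calibration]
$\Gamma$ is \emph{sensible for calibration} if, on every dataset, the label distribution given $\Gamma(Y_x)=\gamma$ has property value $\gamma$. This is required whenever that event has positive probability and that distribution lies in $\p$.
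\end{definition}

\begin{fact}[\citealp{nr}]\label{fact:nr}
A continuous property is sensible for calibration if and only if it has convex level sets.
\end{fact}

Their argument applies to every $k$. A nonconvex level set gives a counterexample with two feature vectors. Conversely, a mixture of members of a level set lies in its closed convex hull, and level sets are closed in $\p$.

For the quantitative results, $\y$ and $\g$ are finite, and predictions lie in a fixed bounded set containing $\Gamma(\Delta)$. There are two settings. Each produces a joint law $\Pi$ of a feature vector $x$, a prediction $p$ and a label $y$.
\begin{itemize}
\item \emph{Batch.} The Learner sees $T$ independent samples from $D$ and outputs a randomized predictor $f$ with finite range. Here $\Pi$ is the law of $(x,f(x),y)$ on a fresh example.
\item \emph{Sequential.} In each of $T$ rounds, an Adversary who knows the past chooses $(x_t,y_t)$. The Learner sees $x_t$, predicts $p_t$, and then sees $y_t$. Here $\Pi$ is the empirical law of the triples $(x_t,p_t,y_t)$.
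\end{itemize}

\begin{definition}[Multicalibration Error]
Let $m_{\gamma,G}=\Pi(p=\gamma,\ x\in G)$, and let $Y_{\gamma,G}$ be the law of $y$ given this event. Omitting cells of mass zero, put
\[
\err(\Pi)=\max_{G\in\g}\sum_\gamma m_{\gamma,G}\,\big|\Gamma(Y_{\gamma,G})-\gamma\big|^2 .
\]
\end{definition}

For $k=1$, the bound $\err(\Pi)\le\alpha$ is the $\alpha$-approximate $(\g,\Gamma)$-multicalibration of \citet{nr}. Throughout, $C_k$ denotes a constant that depends only on $k$.

\section{Sensibility for calibration and identifiability}\label{sec:sensible}

In the scalar case, one finds an identification function by separating $\{\Gamma<\gamma\}$ from $\{\Gamma>\gamma\}$. For $k\ge2$ there is no order to use, and we argue topologically. We first note that convexity of level sets survives small perturbations.

\begin{lemma}\label{lem:omega}
Let $\Gamma$ be continuous with convex level sets on a finite-dimensional compact convex set $C$. Let $\omega(\delta)$ be the supremum of $|\Gamma(Q)-z|$ over $z\in\R^k$ and $Q$ in the convex hull of $\{P\in C:|\Gamma(P)-z|\le\delta\}$. Then $\omega(\delta)\to0$ as $\delta\to0$.
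\end{lemma}
\begin{proof}
Otherwise take pairs $(z_n,Q_n)$ with $\delta_n\to0$ and $|\Gamma(Q_n)-z_n|$ bounded below. By Carath\'eodory's theorem, each $Q_n$ is a mixture of $\dim C+1$ points with values within $\delta_n$ of $z_n$. Along a subsequence, the points, the weights and $z_n$ converge. The limit is a mixture of points of one level set that lies outside it.
\end{proof}

\begin{theorem}[CxLS $\implies$ Identifiable]\label{thm:affine}
Let $\Gamma:\p\to\R^k$ be continuous and nondegenerate with convex level sets, and let $\gamma\in\Gamma(\p_{>0})$. Then $\ls(\gamma)$ is the intersection of $\p$ with an affine subspace of codimension exactly $k$ in the affine hull of $\p$. Moreover, \eqref{eq:id} holds for some bounded $V(\gamma,\cdot)$.
\end{theorem}
\begin{proof}
Write $F=\ls(\gamma)$ and $F^\circ=F\cap\p_{>0}$. Let $E$ be the space of bounded functions with integral zero. For $P\in F^\circ$, put
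\[
W_P=\{h\in E: P\pm\delta h\in F\text{ for some }\delta>0\}.
\]
This is a linear subspace, because $F$ is convex.

\paragraph{The codimension is at most $k$.} Apply the Borsuk--Ulam theorem to a small sphere in any $(k+1)$-dimensional subspace of $E$. It gives $h\neq0$ with $\Gamma(P+h)=\Gamma(P-h)$. By CxLS this common value is $\Gamma(P)$, so $h\in W_P$. Hence every $W_P$ has codimension at most $k$.

Fix $P\in F^\circ$ for which $W=W_P$ has the least codimension. For $Q\in F$, the space $W_{(P+Q)/2}$ contains both $W$ and $Q-P$. By minimality it equals $W$. Therefore $F\subseteq P+W$.

\paragraph{The codimension is exactly $k$.} Suppose it is smaller. Take $H$ from Definition~\ref{def:nondeg} at $P$, and write $H=(H\cap W)\oplus H'$, so that $\dim H'\le k-1$. Choose small closed balls $C_1\subseteq H\cap W$ and $C_2\subseteq H'$ about zero, with $P+C_1\subseteq F$ and $C:=P+C_1+C_2\subseteq\p_{>0}$. Then
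\[
C\setminus F=P+C_1+(C_2\setminus\{0\}).
\]
This set is empty, or homotopy equivalent to a sphere of dimension at most $k-2$.

The image $\Gamma(C)$ contains a sphere $\Sigma$ of some radius $r>0$ about $\gamma$. Choose $\delta$ with $\omega(\delta)<r$ in Lemma~\ref{lem:omega}. Cover $\Sigma$ by finitely many open $\delta$-balls with centers $z_i\in\Sigma$, and take a subordinate partition of unity $(\varphi_i)$. Pick $Q_i\in C$ with $\Gamma(Q_i)=z_i$, and put $s(z)=\sum_i\varphi_i(z)Q_i$. Then $|\Gamma(s(z))-z|<r$ on $\Sigma$. So $s$ maps into $C\setminus F$, and $\Gamma\circ s$ is homotopic in $\R^k\setminus\{\gamma\}$ to the inclusion of $\Sigma$. That inclusion is not null-homotopic. But every map from a sphere of dimension at most $k-2$ into $\R^k\setminus\{\gamma\}$ is, a contradiction.

\paragraph{The level set is affine.} For $P'\in F^\circ$, the space $W_{P'}\subseteq W$ has codimension at most $k$, so it equals $W$. Let $Q\in\p\cap(P+W)$. The set of $\lambda\in[0,1)$ with $P+\lambda(Q-P)\in F$ contains $0$ and is closed in $[0,1)$. It is also open, because these points lie in $F^\circ$ and $Q-P\in W$. Hence it is all of $[0,1)$, and $Q\in F$ by continuity. Thus $F=\p\cap(P+W)$.

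\paragraph{The equations are bounded.} Let $A:L^\infty\to\R^k$ be linear with kernel $W\oplus\R P$, so that $F=\p\cap\ker A$. Let $R:\R^k\to E$ be a linear right inverse of $A$. Suppose that $A$ is unbounded for the $L^1$ norm. Splitting functions into positive and negative parts, we find $h_n\ge0$ with $\|h_n\|\to0$, $|Ah_n|=1$ and $Ah_n\to u$. Fix $\delta>0$ with $P-\delta Rv\ge P/2$ for all unit vectors $v$. The densities
\[
\frac{P+\delta h_n-\delta RAh_n}{1+\delta\|h_n\|}
\]
lie in $F$. They converge to $P-\delta Ru\in\p\setminus F$, which contradicts continuity. So $A$ is $L^1$-bounded, and is therefore integration against a bounded function $V(\gamma,\cdot)$.
\end{proof}

Condition~\eqref{eq:id} makes level sets convex. Together with Fact~\ref{fact:nr}, this gives the qualitative characterization.

\begin{theorem}[Sensibility $\iff$ CxLS $\iff$ Identifiability]\label{thm:qual}
For every $k$, a continuous nondegenerate property $\Gamma:\p_{>0}\to\R^k$ is sensible for calibration if and only if it has convex level sets, if and only if it is identifiable.
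\end{theorem}

\section{Covering the simplex by level sets}\label{sec:cover}

From now on $|\y|=d<\infty$.

\begin{assumption}\label{ass}
$\Gamma:\Delta\to\R^k$ is nondegenerate, has convex level sets, and satisfies $|\Gamma(P)-\Gamma(Q)|\le L\|P-Q\|$.
\end{assumption}

By Theorem~\ref{thm:affine}, this forces $d\ge k+1$. We call $F\subseteq\Delta$ a \emph{slice} if it meets $\Delta^\circ$ and is cut out by an affine subspace of codimension $k$ in the affine hull of $\Delta$. Every level set that meets $\Delta^\circ$ is a slice. Integrals over a slice use $(d-1-k)$-dimensional volume, or unit mass if the slice is a point.

\begin{definition}[Level Set Cover]
Distinct values $\gamma_1,\dots,\gamma_N\in\Gamma(\Delta)$ form an \emph{$\eps$-cover} if every $P\in\Delta$ has $\dist(P,\ls(\gamma_i))\le\eps$ for some $i$. Distance is measured in $\|\cdot\|$.
\end{definition}

\begin{theorem}[Few Level Sets Cover the Simplex]\label{thm:cover}
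Under Assumption~\ref{ass}, for every $\eps\in(0,1)$ there is an $\eps$-cover of size
\[
N\le C_k\,d^{4k+2}\,\eps^{-k}\ln^{2k+1}(d/\eps).
\]
\end{theorem}

The bound does not depend on $\Gamma$, not even through $L$. To prove it, we show that the level sets meeting a small ball together carry a large mass. Our first lemma says that they cannot squeeze together after leaving the ball.

Let $\lambda$ be the image under $\Gamma$ of volume on $\Delta^\circ$. Disintegrate volume as $\int\nu_\gamma\,d\lambda(\gamma)$, where $\nu_\gamma$ is a probability measure on $\ls(\gamma)\cap\Delta^\circ$.

\begin{lemma}[Polynomial Conditional Densities]\label{lem:poly}
Under Assumption~\ref{ass}, for $\lambda$-almost every $\gamma$, the measure $\nu_\gamma$ has a density on $\ls(\gamma)$ that is a polynomial of degree at most $k$.
\end{lemma}
\begin{proof}
We work near a fixed $P\in\Delta^\circ$, and then patch.

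\paragraph{Local coordinates.} Choose orthonormal affine coordinates $(u,t)\in\R^k\times\R^{d-1-k}$ centered at $P$, in which the level set of $P$ is given by $u=0$. Take closed balls $U$ and $I$ about zero with $U\times I\subseteq\Delta^\circ$. The compact set $\Gamma(\partial U\times I)$ misses $\Gamma(P)$. Since $\Gamma$ is open, some open ball $O\ni\Gamma(P)$ lies in $\Gamma(U\times I)$ and is disjoint from $\Gamma(\partial U\times I)$.

For $\gamma\in O$, the affine hull of $\ls(\gamma)$ meets $U\times I$ and avoids $\partial U\times I$. So it has no direction along which $t$ is constant. Having dimension $d-1-k$, it is the graph $u=h(\gamma,t)$ of an affine function of $t$. Since $I$ is connected, $h(\gamma,t)$ is interior to $U$ for all $t\in I$. Writing $\Gamma_t=\Gamma(\cdot,t)$, we have
\begin{equation}\label{eq:chart}
\Gamma_t(u)=\gamma\iff u=h(\gamma,t)\qquad(u\in U,\ t\in I,\ \gamma\in O).
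\end{equation}
Each $h(\cdot,t)$ has a closed graph and takes values in the compact set $U$, so it is continuous. Hence the coefficients of the affine function $h(\gamma,\cdot)$ are continuous in $\gamma$.

\paragraph{Volumes are polynomial in $t$.} Let $0\le j\le k$, and let $\beta$ be a continuous $(k-j)$-form with compact support in $O$. Define
\[
M_j(t,\beta)=\int_U du_1\wedge\dots\wedge du_j\wedge\Gamma_t^*\beta .
\]
This makes sense because $\Gamma_t$ is Lipschitz. We show by induction that $M_j(\cdot,\beta)$ is a polynomial of degree at most $j$ on $I$.

For $j=0$, the degree formula gives $M_0(t,\beta)=\deg(\Gamma_t,U,O)\int\beta$. The degree does not depend on $t$, because $\Gamma_t(\partial U)$ never meets $O$.

Let $j\ge1$, and suppose first that $\beta$ is smooth. The form $u_j\,du_1\wedge\dots\wedge du_{j-1}\wedge\Gamma_t^*\beta$ vanishes near $\partial U$. Stokes' theorem and \eqref{eq:chart} give
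\[
M_j(t,\beta)=-\int_U u_j\,du_1\wedge\dots\wedge du_{j-1}\wedge\Gamma_t^*d\beta
=-M_{j-1}\big(t,\ h_j(\cdot,t)\,d\beta\big).
\]
To justify Stokes' theorem, mollify $\Gamma_t$. The mollifications converge uniformly, and their derivatives converge boundedly almost everywhere. Now write $h_j(\gamma,t)=c_0(\gamma)+\sum_l t_lc_l(\gamma)$. Then
\[
M_j(t,\beta)=-M_{j-1}(t,c_0\,d\beta)-\sum_l t_l\,M_{j-1}(t,c_l\,d\beta).
\]
The forms $c_l\,d\beta$ are continuous and do not depend on $t$, so the right side has degree at most $j$. A continuous $\beta$ is a uniform limit of smooth compactly supported forms. Since the derivative of $\Gamma_t$ is bounded, $M_j(\cdot,\beta)$ is then a pointwise limit of polynomials of degree at most $j$. This completes the induction.

\paragraph{Patching.} Let $\sigma_t$ be the image under $\Gamma_t$ of volume on $U$, restricted to $O$. By the case $j=k$, the integral $\int\varphi\,d\sigma_t$ is a polynomial in $t$ of degree at most $k$ for every $\varphi\in C_c(O)$. Choose interpolation nodes $t^r\in I$ for such polynomials, with Lagrange basis $(e_r)$. Then $\sigma_t=\sum_r e_r(t)\sigma_{t^r}$. Putting $\sigma=\sum_r\sigma_{t^r}$, we get $d\sigma_t=J(\gamma,t)\,d\sigma$, where $J$ is bounded, measurable, and polynomial in $t$ of degree at most $k$.

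Let $\Omega$ be the set of interior points of $U\times I$ with value in $O$. It is an open neighborhood of $P$. For bounded Borel $g$, Fubini's theorem gives
\[
\int_\Omega g=\int_O\int_I g(h(\gamma,t),t)\,J(\gamma,t)\,dt\,d\sigma(\gamma).
\]
By uniqueness of disintegration, for $\lambda$-almost every $\gamma$ the measure $\nu_\gamma$ has a polynomial density of degree at most $k$, possibly zero, on $\ls(\gamma)\cap\Omega$. Countably many such sets $\Omega$ cover $\Delta^\circ$. The local polynomials agree on overlaps, and $\ls(\gamma)\cap\Delta^\circ$ is connected. So they are all the same polynomial on $\ls(\gamma)$.
\end{proof}

A slice can have very small volume, so we do not sample uniformly from $\Delta$. The next lemma lets us sample near faces of low dimension. Its proof is in Appendix~\ref{app:sparse}. Inequalities between vectors are coordinatewise.

\begin{lemma}[Polynomials Are Large Near a Sparse Point]\label{lem:sparse}
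There is $\eta=\eta(k)\in(0,1)$ with the following property. Let $F$ be a slice, and let $J$ be a polynomial of degree at most $k$ with $J\ge0$ on $F$ and $\max_FJ=1$. Then some $Q^*\in F$ with at most $2k$ nonzero coordinates satisfies
\[
J(Q)\ge\eta\quad\text{for all }Q\in F\text{ with }Q\ge(1-\eta)Q^* .
\]
\end{lemma}

\begin{fact}[\citealp{rs}]\label{fact:rs}
Let $K\subseteq\R^n$ be a convex body, and $\pi$ an orthogonal projection of rank $k$. For every $c$,
$\vol_k(\pi K)\,\vol_{n-k}(K\cap\pi^{-1}(c))\le\binom nk\vol_n(K)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
It suffices to find a $3\eps$-cover of the stated size.

\paragraph{The sampling distribution.} Put $\tau=\eta\eps/(8d)$. Let $\mathcal A$ be the set of vectors $a\in\R^d$ with $\|a\|+\tau<1$ and at most $2k$ nonzero coordinates, each of the form $\tau(1+\eta/2)^j$ for an integer $j\ge0$. Then $|\mathcal A|\le C_k(d\ln(d/\eps))^{2k}$.

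Draw $a\in\mathcal A$ and a set $S$ of $k+1$ labels, uniformly and independently. Given these, draw $Z$ uniformly from $\Delta$ and, independently, $Z_S$ uniformly from the face $\Delta_S$ spanned by $S$. Let $\rho$ be the density of
\[
a+bZ_S+\tau Z,\qquad b=1-\tau-\|a\| .
\]
Pointwise, $\rho$ is the average of the uniform densities on the simplices $a+bZ_S+\tau\Delta$.

For $P\in\Delta$, let $\rho_P$ be the uniform density on
\[
K_P=(1-\eps)P+\tfrac{\eps}{2d}\one+\tfrac\eps2\Delta .
\]
All points of $K_P$ are within $2\eps$ of $P$. We claim that for all $F$ and $J$ as in Lemma~\ref{lem:sparse},
\begin{equation}\label{eq:compare}
\int_F\rho_PJ\le M\int_F\rho J,\qquad
M=\frac{|\mathcal A|}{\eta}\binom d{k+1}\binom{d-1}k\Big(\frac2\eps\Big)^k .
\end{equation}

\paragraph{Comparison on one slice.} We may assume that $F$ contains a point $Q_0\in K_P$. Let $\pi$ project orthogonally onto the $k$ directions within the affine hull of $\Delta$ that are normal to $F$. Put $v=\vol_k(\pi\Delta)$. By Fact~\ref{fact:rs},
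\[
\int_F\rho_PJ\le\binom{d-1}k\frac{(2/\eps)^k}{v}.
\]

Take $Q^*$ from Lemma~\ref{lem:sparse}. Round the nonzero coordinates of $(1-\eta)Q^*$ up to numbers of the form $\tau(1+\eta/2)^j$, and call the result $a$. Then $(1-\eta)Q^*\le a\le(1-\eta/2)Q^*+\tau\one$. Since $Q_0\ge\frac{\eps}{2d}\one$, the point
\[
Q'=(1-\eta/2)Q^*+(\eta/2)Q_0\in F
\]
satisfies $Q'\ge a+\tau\one$. It follows that $a\in\mathcal A$, and that $Q'-a-\tau Z\in b\Delta$ for every $Z\in\Delta$.

Let $\rho_{a,S}$ be the density of our sample given $(a,S)$. Its integral over $F$ is the density of the projected sample at $\pi Q'$. If $\pi\Delta_S$ has positive volume, that density is a convolution with a uniform density. So by Fubini's theorem,
\[
\int_F\rho_{a,S}=\frac{\Pr[\pi(Q'-a-\tau Z)\in b\,\pi\Delta_S]}{b^k\vol_k(\pi\Delta_S)} .
\]
By Carath\'eodory's theorem, the sets $\pi\Delta_S$ of positive volume cover $\pi\Delta$. Hence the numerators sum to at least $1$, while each denominator is at most $v$. Moreover, $\rho_{a,S}$ is supported on points $Q\ge a$, and $J\ge\eta$ at all such points of $F$. Thus
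\[
\int_F\rho J\ge\frac{\eta}{|\mathcal A|\binom d{k+1}v},
\]
which proves \eqref{eq:compare}.

\paragraph{The random cover.} Lemma~\ref{lem:poly} and \eqref{eq:compare} give $\int\rho_P\,d\nu_\gamma\le M\int\rho\,d\nu_\gamma$ for $\lambda$-almost every $\gamma$. Integrating over $\gamma\in\Gamma(K_P)$ yields
\[
\Pr_{Q\sim\rho}\big[\ls(\Gamma(Q))\text{ meets }K_P\big]\ge1/M .
\]
Fix an $\eps$-net of $\Delta$ with at most $(3/\eps)^d$ points, and draw $\lfloor Md\ln(3/\eps)\rfloor+1$ independent samples from $\rho$. By a union bound, with positive probability every net point is within $2\eps$ of the level set of some sample. The values of those samples form a $3\eps$-cover.
\end{proof}

\section{Batch and sequential multicalibration}\label{sec:alg}

\subsection{One algorithm for both settings}

Fix an $\eps$-cover $\gamma_1,\dots,\gamma_N$. The compact convex sets $K_i=\{Q\in\Delta:\dist(Q,\ls(\gamma_i))\le\eps\}$ cover $\Delta$. A \emph{test} is a function
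\[
g(x,j,y)=\one[j=i,\ x\in G]\,v(y),
\]
where $i\in[N]$, $G\in\g$, and $v\in([-\frac12,\frac12]\cap\frac1{2T}\mathbb Z)^d$ satisfies $\langle v,Q\rangle\le0$ for all $Q\in K_i$. A test bets that the label distribution of one cell lies outside $K_i$. Algorithm~\ref{alg} keeps the total wealth of these bets from growing in expectation.

\begin{algorithm}[ht]
\caption{CoverMulticalibration$(\gamma_1,\dots,\gamma_N,\eps,\g,T)$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize} $w_g=1$ for every test $g$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Let} $f_t(x)$, for each $x$, be a distribution on $[N]$ with $\E_{j\sim f_t(x)}\sum_gw_g\,g(x,j,y)\le0$ for all $y$.
\STATE \textbf{Observe} $x_t$, draw $j_t\sim f_t(x_t)$, predict $\gamma_{j_t}$, and observe $y_t$.
\STATE \textbf{Update} $w_g\gets w_g\,(1+g(x_t,j_t,y_t))$ for every $g$.
\ENDFOR
\STATE \textbf{Output} (batch setting) the predictor that returns $\gamma_j$, where $j\sim\frac1T\sum_tf_t(x)$.
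\end{algorithmic}
\end{algorithm}

Every label distribution lies in some $K_j$, and playing that $j$ gives every test nonpositive expectation. So $f_t(x)$ exists by the minimax theorem. We choose it to depend on $x$ only through its group memberships.

\begin{theorem}[Guarantees of Algorithm~\ref{alg}]\label{thm:alg}
Let $\delta\in(0,1)$ and $\Lambda=\ln(2N|\g|(2T+1)^d/\delta)$. In either setting, with probability at least $1-\delta$,
\begin{equation}\label{eq:dist}
\sum_{i=1}^N\max_{G\in\g}\ m_{\gamma_i,G}\,\dist\big(Y_{\gamma_i,G},\ls(\gamma_i)\big)^2\le2\eps^2+\frac{256N(\Lambda+1)}T .
\end{equation}
Under Assumption~\ref{ass}, $\err(\Pi)$ is at most $L^2$ times this quantity.
\end{theorem}
\begin{proof}
Write $g_t=g(x_t,j_t,y_t)$, and identify the prediction $\gamma_j$ with its index $j$. The total weight is a nonnegative supermartingale that starts at the number of tests. By Markov's inequality, with probability at least $1-\delta/2$ every test has $\sum_t\ln(1+g_t)\le\Lambda$. We claim that with probability at least $1-\delta$,
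\begin{equation}\label{eq:tests}
\E_\Pi[g-2g^2]\le2\Lambda/T\qquad\text{for all tests }g .
\end{equation}

In the sequential setting, this follows from $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. In the batch setting, let $\E_t$ denote expectation given the rounds before $t$. Since $1/(1+s)\le1-s+2s^2$ for $|s|\le\frac12$, the partial products of $\exp(\E_t[g_t-2g_t^2])/(1+g_t)$ form a supermartingale. Markov's inequality and a union bound show that, with probability at least $1-\delta/2$, every test has
\[
\sum_t\E_t[g_t-2g_t^2]\le\sum_t\ln(1+g_t)+\Lambda .
\]
The left side equals $T\,\E_\Pi[g-2g^2]$, which gives \eqref{eq:tests}.

Now fix a cell $(\gamma_i,G)$ with mass $m>0$ and label distribution $Y$. Let $r=\dist(Y,K_i)\le2$. By duality, some $w\in[-1,1]^d$ has $\langle w,Y\rangle-c=r$, where $c=\max_{Q\in K_i}\langle w,Q\rangle$. Round $\frac r{32}(w-c\one)$ down to multiples of $\frac1{2T}$, and call the result $v$. It defines a test, and
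\[
\langle v,Y\rangle\ge\frac{r^2}{32}-\frac1{2T},\qquad v(y)^2\le\frac{r^2}{128}+\frac1{2T^2}.
\]
So \eqref{eq:tests} gives $m(r^2/64-2/T)\le2\Lambda/T$, and hence $mr^2\le128(\Lambda+1)/T$. Finally, use $\dist(Y,\ls(\gamma_i))^2\le2\eps^2+2r^2$ and sum over $i$.
\end{proof}

The maximum over groups is inside the sum in \eqref{eq:dist}, so the algorithm also satisfies the stronger \emph{swap} form of multicalibration.

\subsection{A matching lower bound}

\begin{theorem}[Lower Bound for Every Property]\label{thm:lower}
Under Assumption~\ref{ass}, there is $c_\Gamma>0$ such that the following holds for all large $T$. There are a finite feature space and a collection of at most $T^2$ groups for which every batch learner has, on some dataset,
\[
\E[\err(\Pi)]\ge c_\Gamma\,T^{-2/(k+2)}/\ln^6T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The groups are sparse random unions of cubes, at all scales. If a predictor pools features with different property values, one of these groups nearly isolates a cube on which the prediction is wrong.

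\subsection{The characterization}

A converse for approximate multicalibration needs one more definition. On a two-point counterexample, a predictor can use two almost equal values so that the points are never pooled. Its error is then tiny for any property, but only until the values are rounded.

\begin{definition}[Robust Learner]
A learner is \emph{robust} if the following holds for every finite $\g$, every dataset or Adversary, and all maps $r_T:\R^k\to\R^k$ with $\sup_p|r_T(p)-p|\to0$. When each prediction $p$ is replaced by $r_T(p)$, the error tends to zero in probability as $T\to\infty$.
\end{definition}

\begin{theorem}[Sensibility $\iff$ CxLS $\iff$ Multicalibration at the Optimal Rate]\label{thm:main}
Let $|\y|=d$, and let $\Gamma:\Delta\to\R^k$ be $L$-Lipschitz and nondegenerate. The following are equivalent:
\begin{enumerate}
\item $\Gamma$ is sensible for calibration.
\item $\Gamma$ has convex level sets.
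\item $\Gamma$ has a robust batch learner.
\item $\Gamma$ has a robust sequential learner.
\end{enumerate}
If they hold, then $\Gamma$ is identifiable on $\Delta^\circ$. Moreover, in both settings and for every $\delta\in(0,1)$, a learner achieves
\[
\err(\Pi)\le C_kL^2d^8\ln^4(dT|\g|/\delta)\;T^{-2/(k+2)}
\]
with probability at least $1-\delta$. For each such $\Gamma$, the batch rate in $T$ is optimal up to logarithmic factors over collections of at most $T^2$ groups.
\end{theorem}
\begin{proof}
Fact~\ref{fact:nr} gives $1\iff2$. Assume 2. Identifiability is Theorem~\ref{thm:affine}, and optimality is Theorem~\ref{thm:lower}.

\paragraph{The rate.} Put $\ell=\ln(dT|\g|/\delta)$ and $\eps=d^4\ell^2T^{-1/(k+2)}$. If $\eps\ge1$, any constant prediction in $\Gamma(\Delta)$ has error at most $4L^2\eps^2$. Otherwise run Algorithm~\ref{alg} on the cover from Theorem~\ref{thm:cover}. Since $\eps\ge1/T$, we have $\ln(d/\eps)\le\ell$ and $\Lambda+1\le C_kd\ell$. Therefore
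\[
N(\Lambda+1)/T\le C_kd^{4k+3}\ell^{2k+2}\eps^{-k}/T\le C_k\eps^2,
\]
and Theorem~\ref{thm:alg} gives the bound.

\paragraph{2 implies 3 and 4.} Use this learner with $\delta=1/T$, and let $s_T=\sup_p|r_T(p)-p|$. Within a group $G$, the label distribution of a rounded value $z$ is a mixture of the $Y_{\gamma_i,G}$ with $r_T(\gamma_i)=z$. Replace each of them by a nearest point of $\ls(\gamma_i)$. By Lemma~\ref{lem:omega}, the new mixture has value within $\omega(s_T)$ of $z$. By Jensen's inequality, the rounded error is at most $2\omega(s_T)^2$ plus $2L^2$ times the left side of \eqref{eq:dist}. Both terms tend to zero in probability.

\paragraph{Each of 3 and 4 implies 2.} Level sets are closed, so a nonconvex one contains two points but not their midpoint. Say $\Gamma(P_1)=\Gamma(P_2)=\gamma$ and $\Gamma(\frac{P_1+P_2}2)=\gamma'\ne\gamma$. Draw examples independently, with $x$ uniform on $\{1,2\}$ and $y\sim P_x$. Use the groups $\{1\}$, $\{2\}$ and $\{1,2\}$, and suppose that the learner is robust.

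First round its predictions to a grid with $O(\sqrt T)$ points and vanishing mesh. For $j=1,2$, consider $\sum_zm_{z,\{j\}}\|Y_{z,\{j\}}-P_j\|$. In the batch setting it is zero. In the sequential setting it is $1/T$ times a sum of absolute values of $O(d\sqrt T)$ martingales, whose second moments sum to at most $T$. Its expectation is then $O(\sqrt d\,T^{-1/4})$. The error on the groups $\{1\}$ and $\{2\}$ vanishes, so $\E_\Pi|p-\gamma|\to0$ in probability.

Hence there are constants $s_T\to0$ with $\Pi(|p-\gamma|\le s_T)\to1$ in probability. Now round instead by collapsing this ball to $\gamma$. In the group $\{1,2\}$, the cell of $\gamma$ has mass tending to $1$ and label distribution tending to $\frac{P_1+P_2}2$. Its contribution to the error tends to $|\gamma-\gamma'|^2>0$, a contradiction.
\end{proof}

\section{Applications}\label{sec:apps}

\paragraph{Multicalibration without a score} Identify $\R^2$ with $\mathbb C$. Let the four labels $y=(a,t)\in\mathbb C\times\R$ be the vertices of a tetrahedron that contains the ball of radius $2$ about the origin. Consider the ratio of complex expectations
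\[
\Gamma(P)=\frac{\E_P[a]}{1+\mathrm i\,\E_P[t]} .
\]

\begin{theorem}[Elicitability Is Not Necessary]
This property satisfies Assumption~\ref{ass}, so its optimal batch rate is $\widetilde\Theta(T^{-1/2})$. It is not elicitable. Moreover, no nonconstant function of $\Gamma$ has a real-valued identification function.
\end{theorem}
\begin{proof}
Identify each $P$ with its mean in the tetrahedron. The map $\Gamma$ is smooth, and for fixed $t$ it is an invertible linear function of $a$. Its level sets are cut out by the lines $\{(\gamma(1+\mathrm it),t):t\in\R\}$. So Assumption~\ref{ass} holds.

For $j\in\mathbb Z/4\mathbb Z$, put $u_j=(\mathrm i^j(1-\mathrm i),-1)$ and $v_j=(\mathrm i^j(1+\mathrm i),1)$. Both have value $\mathrm i^j$, and
\[
u_j+v_j=(2\mathrm i^j,0)=u_{j+1}+v_{j-1}.
\]
Suppose that a score elicits $\Gamma$, and let $S_j$ be the expected score of the report $\mathrm i^j$. Then $S_j(u_j)<S_{j-1}(u_j)$ and $S_j(v_j)<S_{j+1}(v_j)$. Summing gives
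\[
\sum_j\big(S_j(u_j)+S_j(v_j)\big)<\sum_j\big(S_j(u_{j+1})+S_j(v_{j-1})\big).
\]
The two sides are equal because each $S_j$ is affine, a contradiction.

Finally, suppose that a nonconstant function of $\Gamma$ has a real-valued identification function. Its level set through the origin is then a plane section, and also a union of level sets of $\Gamma$. But the lines above are disjoint and have distinct directions $(\mathrm i\gamma,1)$. So no two of them lie in a plane.
\end{proof}

The first nonconstant coordinate of a multilevel property has a real-valued identification function. Thus no change of coordinates brings this example within the conditional frameworks of \citet{nr} or \citet{lu}.

\paragraph{Real-valued labels} The bound of Theorem~\ref{thm:main} is polynomial in $d$, so we can afford to discretize the labels. We do not claim that the resulting exponent is sharp.

\begin{theorem}[Polynomial Rates on an Interval]
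Let $\Gamma$ map all distributions on $[0,1]$ to $\R^k$. Suppose that it has convex level sets and is $L$-Lipschitz for the $1$-Wasserstein distance. Suppose also that, for all large $d$, it is nondegenerate on the label set $\{1/d,\dots,1\}$. Then error $\widetilde O(L^2T^{-2/(5k+10)})$ is achievable with high probability in both settings.
\end{theorem}
\begin{proof}
Round the labels up to this set, with $d=\lceil T^{1/(5k+10)}\rceil$. The restricted property is $L$-Lipschitz for $\|\cdot\|$, so Theorem~\ref{thm:main} applies. Undoing the rounding moves each $Y_{\gamma,G}$ by at most $1/d$ in Wasserstein distance. The error is therefore $\widetilde O\big(L^2(d^{-2}+d^8T^{-2/(k+2)})\big)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ciosmak(2019)]{ciosmak}
K.~J. Ciosmak. Leaves decompositions in Euclidean spaces and optimal transport of vector measures. arXiv:1905.02182, 2019.

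\bibitem[Collina et~al.(2026a)]{clnronline}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026a.

\bibitem[Collina et~al.(2026b)]{clnr}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026b.

\bibitem[Derr et~al.(2025)]{derr}
R.~Derr, J.~Finocchiaro, and R.~C. Williamson. Three types of calibration with properties and their semantic and formal relationships. arXiv:2504.18395, 2025.

\bibitem[Frongillo and Kash(2015)]{fk}
R.~Frongillo and I.~A. Kash. Vector-valued property elicitation. In \emph{COLT}, 2015.

\bibitem[Gupta et~al.(2022)]{gupta}
V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}, 2022.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

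\bibitem[Hu et~al.(2025)]{hlss}
L.~Hu, H.~Luo, S.~Senapati, and V.~Sharan. Efficient swap multicalibration of elicitable properties. arXiv:2511.04907, 2025.

\bibitem[Hu et~al.(2026)]{hsw}
L.~Hu, J.~Schneider, and Y.~Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.

\bibitem[Jung et~al.(2021)]{jung}
C.~Jung, C.~Lee, M.~M. Pai, A.~Roth, and R.~Vohra. Moment multicalibration for uncertainty estimation. In \emph{COLT}, 2021.

\bibitem[Lambert et~al.(2008)]{lambert}
N.~S. Lambert, D.~M. Pennock, and Y.~Shoham. Eliciting properties of probability distributions. In \emph{EC}, 2008.

\bibitem[Lee et~al.(2022)]{lee}
D.~Lee, G.~Noarov, M.~M. Pai, and A.~Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In \emph{NeurIPS}, 2022.

\bibitem[Lu et~al.(2026)]{lu}
J.~Lu, K.~Balasubramanian, A.~Podkopaev, and S.~P. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.

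\bibitem[Milnor(1978)]{milnor}
J.~Milnor. Analytic proofs of the ``hairy ball theorem'' and the Brouwer fixed point theorem. \emph{Amer. Math. Monthly}, 85, 1978.

\bibitem[Noarov and Roth(2023)]{nr}
G.~Noarov and A.~Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv preprint, February 2023.

\bibitem[Noarov and Roth(2026)]{nrdet}
G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem[Osband(1985)]{osband}
K.~Osband. \emph{Providing Incentives for Better Cost Forecasting}. PhD thesis, UC Berkeley, 1985.

\bibitem[Resin et~al.(2026)]{resin}
J.~Resin, L.~Yang, and T.~Gneiting. Hierarchies of calibration: Classification meets regression. arXiv:2606.03245, 2026.

\bibitem[Rogers and Shephard(1958)]{rs}
C.~A. Rogers and G.~C. Shephard. Convex bodies associated with a given convex body. \emph{J. London Math. Soc.}, 33, 1958.

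\bibitem[Steinwart et~al.(2014)]{steinwart}
I.~Steinwart, C.~Pasin, R.~C. Williamson, and S.~Zhang. Elicitation and identification of properties. In \emph{COLT}, 2014.

\bibitem[Vovk et~al.(2005)]{vts}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

\end{thebibliography}

\appendix

\section{Polynomials on Slices (Proof of Lemma~\ref{lem:sparse})}\label{app:sparse}

\begin{claim}\label{cl:boundary}
Let $K$ be a polytope of dimension $m\ge k$ with at most $k(k+1)$ facets. Every polynomial $J$ of degree at most $k$ satisfies $\max_K|J|\le C_k\max_{\partial K}|J|$.
\end{claim}
\begin{proof}
Only finitely many values of $m$ are possible, so fix one. If the claim fails, there are pairs $(K_n,J_n)$ with $\max_{K_n}|J_n|=1$ and $\max_{\partial K_n}|J_n|\to0$. By John's theorem, we may assume that each $K_n\subseteq\R^m$ lies between the balls of radii $1$ and $m$ about zero. Write $K_n$ using $k(k+1)$ inequalities $\langle a,\cdot\rangle\le1$ with $|a|\le1$.

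Along a subsequence, these vectors $a$ converge, so $K_n$ and $\partial K_n$ converge to an $m$-dimensional polytope and its boundary. The $J_n$ are bounded on the unit ball, so we may assume that they converge too. Their limit is a nonzero polynomial of degree at most $k$ that vanishes on at least $m+1>k$ distinct hyperplanes. This is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The slice $F$ is defined by nonnegativity and $k+1$ linear equations. So a point in a face of $F$ of dimension $j$ has at most $j+k+1$ nonzero coordinates.

Since coordinates sum to one, we can write $J(Q)=\widetilde J(Q,\dots,Q)$ on $F$ for a symmetric $k$-linear form $\widetilde J$. For $Q_1,\dots,Q_k\in F$, polarization gives
\[
\widetilde J(Q_1,\dots,Q_k)=\frac1{k!}\sum_{\emptyset\ne I\subseteq[k]}(-1)^{k-|I|}\,|I|^k\,J\Big(\frac1{|I|}\sum_{i\in I}Q_i\Big).
\]
The absolute values of the coefficients sum to at most $B=(2e)^k$. In particular, $|\widetilde J|\le B$ on $F^k$.

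Expand a maximizer of $J$ as a mixture of vertices of $F$. This shows that $\widetilde J\ge1$ at some $k$-tuple of vertices. Hence $J\ge1/B$ at an average of at most $k$ vertices. That point lies in a face of $F$ supported on at most $k(k+1)$ labels. This face, and each of its own faces, has at most $k(k+1)$ facets. Apply Claim~\ref{cl:boundary} at most $k(k+1)$ times. We reach a point $Q^*$ in a face of dimension at most $k-1$, with $J(Q^*)\ge c$ for some $c=c(k)>0$. It has at most $2k$ nonzero coordinates.

If $Q\in F$ and $Q\ge(1-\eta)Q^*$, then $Q=(1-\eta)Q^*+\eta Q'$ with $Q'\in F$. Multilinearity gives
\[
J(Q)\ge(1-\eta)^kc-\big(1-(1-\eta)^k\big)B .
\]
This is at least $\eta$ once $\eta=\eta(k)$ is small enough.
\end{proof}

\section{Lower Bound for Batch Multicalibration (Proof of Theorem~\ref{thm:lower})}\label{app:lower}

Constants in this appendix depend only on $\Gamma$.

\paragraph{A set of well-conditioned values.} By \eqref{eq:chart} with $t=0$, there is a closed $k$-dimensional disc $K\subseteq\Delta^\circ$ on which $\Gamma$ is injective, and whose image has positive measure. For $B\ge1$, consider the compact set of $P\in K$ such that
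\begin{equation}\label{eq:cond}
\|Q-P\|\le B\,|\Gamma(Q)-\Gamma(P)|\qquad\text{for all }Q\in K .
\end{equation}
If $\Gamma|_K$ has an invertible derivative at $P$, then \eqref{eq:cond} holds for some $B$. Near $P$ this follows from the derivative, and away from $P$ it follows from injectivity and compactness. By Rademacher's theorem and the area formula, the remaining points of $K$ have an image of measure zero.

So we can fix $B$ for which the values of the points satisfying \eqref{eq:cond} form a compact set $Z$ of positive measure. For $z\in Z$, let $\Psi(z)\in K$ be the point with value $z$. Put $\kappa=\max\{1,LB\}$.

\paragraph{The datasets.} Let $h=c_0T^{-1/(k+2)}$, where $c_0$ is a small constant, and let $e_1$ be a unit vector. For large $T$, the set $Z\cap(Z-he_1)$ has at least half the measure of $Z$. Let $\x$ be a maximal $2h$-separated subset of it, so that $|\x|=\Theta(h^{-k})$. For $\sigma\in\{0,1\}^\x$, the dataset $D_\sigma$ has $x$ uniform on $\x$ and
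\[
Y_x=\Psi(z_x),\qquad z_x=x+\sigma_xhe_1 .
\]

\paragraph{The groups.} Let $\ell=\lceil\log_2(1/h)\rceil+1$. For $0\le j<\ell$, let $\mathcal R_j$ be the partition of $\x$ by a grid of cubes of diameter $2^jh$. The parts of $\mathcal R_0$ are singletons, and $\mathcal R_{\ell-1}$ has $O(1)$ parts.

To draw a random group $G$, choose $j$ uniformly. Then include each part of $\mathcal R_j$ with probability $\theta$, pairwise independently. Here $\theta=\Theta(1/\ell)$ is a power of $1/2$, fixed below. Concretely, let $q$ be the least power of two with $q\ge|\x|$, and label the parts by distinct $\xi\in\mathbb F_q$. For uniform $\alpha,\beta\in\mathbb F_q$, include a part if $\alpha\xi+\beta$ lies in a fixed set of size $\theta q$.

Let $\g$ be the support of $G$. It does not depend on $\sigma$, and $|\g|\le4\ell|\x|^2\le T^2$ for large $T$.

\begin{lemma}[Multicalibration Forces Accuracy]\label{lem:acc}
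For a suitable $\theta$, every randomized predictor $f$ with finite range satisfies, on every $D_\sigma$,
\[
\E|f(x)-z_x|\le O(\ell^3)\sqrt{\err(\Pi)} .
\]
\end{lemma}
\begin{proof}
Fix a prediction $\gamma$, and put $u_x=|z_x-\gamma|$. For $A\subseteq\x$, define
\[
m(A)=m_{\gamma,A},\qquad S(A)=\sum_{x\in A}m(\{x\})\,u_x,\qquad\Phi(A)=m(A)\,|\Gamma(Y_{\gamma,A})-\gamma|,
\]
with $\Phi(A)=0$ if $m(A)=0$. We will show that $\E_G\Phi(G)=\Omega(S(\x)/\ell^3)$. This suffices. Indeed, the sum of $S(\x)$ over $\gamma$ is $\E|f(x)-z_x|$, and by Cauchy--Schwarz the sum of $\Phi(G)$ over $\gamma$ is at most $\sqrt{\err(\Pi)}$. All mixtures below lie in $K$, so \eqref{eq:cond} applies to them.

\paragraph{Error on a subset is hard to hide.} We first show that for $R\subseteq A$,
\begin{equation}\label{eq:hide}
\Phi(A)\ge\frac{\Phi(R)}{2\kappa}-6\kappa\,S(A\setminus R).
\end{equation}
We may assume $m(R)>0$. Let $x^*$ minimize $u_x$ over $\x$, and write $P^*=Y_{x^*}$ and $u^*=u_{x^*}$. Put
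\[
\lambda=\frac{m(R)}{m(A)},\qquad Y=Y_{\gamma,R},\qquad e=|\Gamma(Y)-\gamma|,\qquad Y'=\lambda Y+(1-\lambda)P^* .
\]
By \eqref{eq:cond}, $\|Y_x-P^*\|\le2Bu_x$ for every $x$. Therefore
\begin{equation}\label{eq:replace}
m(A)\,|\Gamma(Y_{\gamma,A})-\Gamma(Y')|\le2\kappa\,S(A\setminus R).
\end{equation}
If $1-\lambda\le1/(2\kappa)$, we use
\[
|\Gamma(Y')-\Gamma(Y)|\le L(1-\lambda)\|Y-P^*\|\le\kappa(1-\lambda)(e+u^*),
\]
which gives $|\Gamma(Y')-\gamma|\ge e/2-\kappa(1-\lambda)u^*$. Otherwise we use
\[
|\Gamma(Y')-\Gamma(P^*)|\ge\lambda\|Y-P^*\|/B\ge\lambda(e-u^*)/\kappa,
\]
which gives $|\Gamma(Y')-\gamma|\ge\lambda e/\kappa-2u^*$. In both cases,
\[
|\Gamma(Y')-\gamma|\ge\frac{\lambda e}{2\kappa}-4\kappa(1-\lambda)u^* .
\]
Multiply by $m(A)$, note that $m(A)(1-\lambda)u^*\le S(A\setminus R)$, and apply \eqref{eq:replace}. This proves \eqref{eq:hide}.

\paragraph{Some cube has large error.} Assume $S(\x)>0$. Define the \emph{scale} of $x$ as the largest $j\in\{1,\dots,\ell-1\}$ with $8\kappa2^jh\le u_x$, or as $0$ if there is none. Features of scale $j<\ell-1$ lie within $O(2^jh)$ of $\gamma$. So for every $j$, the features of scale $j$ meet $O(1)$ parts of $\mathcal R_j$. Hence there are $j$ and $R\in\mathcal R_j$ such that the features of scale $j$ in $R$ contribute $\Omega(S(\x)/\ell)$ to $S(\x)$. Among these features, let $x_0$ have the largest $u_x$.

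All $z_x$ with $x\in R$ lie within $u_{x_0}/(4\kappa)$ of $z_{x_0}$. For $j=0$ this holds because $R$ is a singleton. For $j\ge1$ it holds because the distances are at most $2^{j+1}h$. By \eqref{eq:cond} and Lipschitz continuity, $|\Gamma(Y_{\gamma,R})-z_{x_0}|\le u_{x_0}/4$. Thus, for a constant $c_1>0$,
\[
\Phi(R)\ge\tfrac34\,m(R)\,u_{x_0}\ge c_1S(\x)/\ell .
\]

\paragraph{A random group detects it.} With probability $\theta/\ell$, the group $G$ uses scale $j$ and includes $R$. Given this event, $\E S(G\setminus R)\le\theta S(\x)$ by pairwise independence. Let $\theta$ be the largest power of $1/2$ that is at most $c_1/(24\kappa^2\ell)$. By \eqref{eq:hide}, the conditional expectation of $\Phi(G)$ is at least $c_1S(\x)/(4\kappa\ell)$. Since $\Phi\ge0$, we get $\E_G\Phi(G)=\Omega(S(\x)/\ell^3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Assouad's argument. The map $\Psi$ is $B$-Lipschitz, and the coordinates of points of $K$ are bounded away from zero. So the Kullback--Leibler divergence between $\Psi(x)$ and $\Psi(x+he_1)$ is $O(h^2)$. Flipping one bit $\sigma_x$ therefore changes the law of the sample by divergence $O(Th^2/|\x|)=O(c_0^{k+2})$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$.

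The two possible values of $z_x$ are $h$ apart. For uniform $\sigma$, every learner thus has expected loss $\E|f(x)-z_x|\ge h/4$ at each $x$. By Lemma~\ref{lem:acc}, $\E\sqrt{\err(\Pi)}=\Omega(h/\ell^3)$ on some $D_\sigma$. Jensen's inequality now gives $\E[\err(\Pi)]=\Omega(h^2/\ell^6)$, as required.
\end{proof}

\end{document}
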